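\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{On Nash Equilibria in Multi-Objective Games\\ With Discontinuous Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite games with vectorial payoffs in which each player maximises a utility function of their expected payoff vector. R\"opke, Roijers, Now\'e and R\u{a}dulescu proved that a Nash equilibrium exists when all utility functions are continuous and quasiconcave. We determine exactly how much of continuity is needed. Call a utility function \emph{reversal-free} if a direction of improvement at a point is never the opposite of a limit of directions of improvement at points converging to it. First, we prove that an equilibrium exists whenever all utility functions are reversal-free, with no further regularity or monotonicity assumption. The class contains all continuous quasiconcave functions, and also functions whose maximisation cannot be reduced to that of any continuous function. Second, we prove the converse: every other utility function appears in a three-player, two-action game that has no equilibrium, although both opponents have linear utility functions. Two players suffice if the function is increasing, or quasiconcave and upper semicontinuous. The reversal-free functions thus form the largest class that contains the linear functions and guarantees an equilibrium. Finally, we turn the condition into a simple boundary test for upper semicontinuous functions, including those that model hard targets.
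\end{abstract}

\noindent\textbf{Keywords:} Game theory, Nash equilibria, Multi-objective, Discontinuous utility

\section{Introduction}
\label{sec:introduction}
Strategic decisions often have several consequences that are measured on different scales. Multi-Objective Normal-Form Games (MONFGs) describe such interactions by giving each player a vector of payoffs \cite{blackwell,shapley}. In the utility-based approach, a player ranks these vectors with a utility function. Under the Scalarised Expected Returns (SER) criterion, that function is applied to the expected payoff vector, and a Nash equilibrium may then fail to exist \cite{radulescu}. The main existence guarantee for this setting is due to R\"opke et al.\ \cite{ropke}: there is an equilibrium if every utility function is continuous and quasiconcave.

Continuity excludes some natural preferences. Think of a delivery company that keeps its contract only if its average speed and reliability meet an agreed standard, and that otherwise wants to keep its costs low. Its utility jumps at the boundary of the set of acceptable performances. Thresholds of this kind have a long history in multi-objective learning \cite{gabor}. Some jumps destroy equilibria, even for a quasiconcave utility function, whereas others turn out to be harmless in every game.

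We separate the two kinds exactly. Quasiconcavity says that no payoff vector can be improved in two opposite directions. Our condition asks that this remain true when one of the two directions is a limit of improving directions at nearby payoff vectors. We call such utility functions reversal-free. For finite games under SER and arbitrary utility functions $\R^d\to\R$, our contributions are as follows.
\begin{enumerate}
\item We prove that a Nash equilibrium exists when all utility functions are reversal-free (Theorem~\ref{th:existence}). This contains the guarantee of \cite{ropke}.
\item We prove that every other utility function gives rise to a $2\times2\times2$ game without an equilibrium against two linear opponents. The condition is therefore necessary and sufficient for a guarantee that admits linear opponents (Theorem~\ref{th:characterisation}).
\item We show that a $2\times2$ game suffices when the utility function is increasing, or quasiconcave and upper semicontinuous (Theorem~\ref{th:two}), and that in general the third player is needed (Example~\ref{ex:three}).
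\item We show that an upper semicontinuous quasiconcave function is reversal-free exactly when it is constant on each segment in the boundary of an upper contour set (Corollary~\ref{co:usc}). We apply this to hard targets and exhibit a reversal-free function that no continuous function can replace (Example~\ref{ex:discs}).
\end{enumerate}

\section{Background}
\label{sec:background}
This section fixes the model and collects the standard facts used in the proofs.

\subsection{Multi-Objective Normal-Form Games}
\begin{definition}[Multi-objective normal-form game]
An MONFG with $d$ objectives consists of players $1,\dots,n$, a finite non-empty action set $A_i$ for each player, and payoff functions $\bm p_i:A_1\times\dots\times A_n\to\R^d$.
\end{definition}

Let $S_i$ be the simplex of mixed strategies of player $i$ and let $S=S_1\times\dots\times S_n$. For $s=(s_i,s_{-i})\in S$, the expected payoff vector is
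\[
\bm p_i(s)=\sum_{a}\bm p_i(a)\prod_{j=1}^n s_j(a_j).
\]
This map is affine in each $s_j$ separately. Conversely, every map $S\to\R^d$ with this property is an expected payoff function, whose payoff table consists of its values at the pure profiles. We specify games in this way.

\subsection{Nash Equilibria in MONFGs}
Each player has a utility function $u_i:\R^d\to\R$. Nothing is assumed about it unless we say so.

\begin{definition}[Nash equilibrium under SER]
A profile $s\in S$ is a Nash equilibrium if $u_i(\bm p_i(s))\ge u_i(\bm p_i(s_i',s_{-i}))$ for every player $i$ and every $s_i'\in S_i$.
\end{definition}

Under the alternative Expected Scalarised Returns (ESR) criterion, a player maximises the expectation of $u_i(\bm p_i(a))$. A \emph{blended setting} allows players of both kinds \cite{ropke}. Our default is that everyone uses SER.

We call $u$ \emph{increasing} if $u(y)>u(x)$ whenever $y$ is strictly larger than $x$ in every coordinate. We call $u$ \emph{responsive} if there are $a,b\in\R^d$ such that $\lambda\mapsto u((1-\lambda)a+\lambda b)$ is strictly increasing on $[0,1]$. Increasing functions and non-constant linear functions are responsive.

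\subsection{Convexity and Upper Sets}
We write $[x,y]$ and $(x,y)$ for closed and open segments, $|\cdot|$ for the Euclidean norm and $B(z,\delta)$ for a closed ball. The distance to the empty set is $\infty$.

\begin{definition}[Upper set]
A set $C\subseteq\R^d$ is an upper (contour) set of $u$ if $x\in C$ and $u(y)\ge u(x)$ imply $y\in C$.
\end{definition}

The upper sets are $\emptyset$, $\R^d$ and the sets $\{u\ge c\}$ and $\{u>c\}$. They are totally ordered by inclusion and closed under unions and intersections. A point in an upper set has strictly greater utility than any point outside it. The function $u$ is \emph{quasiconcave} if $u(z)\ge\min\{u(x),u(y)\}$ for all $z\in[x,y]$, or equivalently if all upper sets are convex. It is \emph{upper semicontinuous} if all sets $\{u\ge c\}$ are closed.

We use the following facts about a non-empty convex set $C\subseteq\R^d$ \cite[Sections 6 and 11]{rockafellar}.
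\begin{itemize}
\item \emph{Line segment principle.} The relative interior of $C$ is non-empty. If $z$ belongs to it and $x\in\cl C$, then so does $x+t(z-x)$ for every $t\in(0,1]$.
\item \emph{Separation.} If $C'$ is non-empty, convex and disjoint from $C$, some unit vector $\nu$ satisfies $\ip{\nu}{z}\le\ip{\nu}{z'}$ for all $z\in C$ and $z'\in C'$.
\item \emph{Support.} If $b\notin\inte C$, some unit vector $f$ satisfies $\ip{f}{z-b}\ge0$ for all $z\in C$.
\end{itemize}
We also use Kakutani's theorem \cite{kakutani}: a correspondence from a non-empty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are non-empty and convex.

\section{Reversal-Free Utility Functions}
\label{sec:reversal}
In this section we introduce our condition and derive two equivalent forms of it. One is geometric and will be used to build counterexamples. The other assigns linear weights to the objectives and will be used to prove existence.

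\begin{definition}[Reversal]
A unit vector $v$ \emph{improves} $u$ at $x$ if $u(x+\lambda v)>u(x)$ for some $\lambda>0$. The function $u$ has a \emph{reversal} if there are points $x^k\to x$ and unit vectors $v^k\to-v$ such that $v$ improves $u$ at $x$ and each $v^k$ improves $u$ at $x^k$. Otherwise $u$ is \emph{reversal-free}.
\end{definition}

\begin{example}
\label{ex:halfplane}
Let $u(x_1,x_2)=e^{x_2}$ if $x_1\ge0$, and $u=0$ otherwise. This function is quasiconcave and upper semicontinuous. The direction $(0,1)$ improves it at the origin. At $(-\varepsilon^2,0)$ it is an improvement to move to $(0,-\varepsilon)$, and the direction of this move tends to $(0,-1)$ as $\varepsilon\downarrow0$. Hence $u$ has a reversal.
\end{example}

\subsection{The Geometry of Upper Sets}
The geometric form consists of three conditions.
\begin{itemize}
\item[(G1)] $u$ is quasiconcave.
\item[(G2)] $u$ attains a maximum on every closed segment.
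\item[(G3)] If $C$ is an upper set, $x\in\cl C$ and $u(y)>u(x)$, then $[x,y]$ meets $\inte C$.
\end{itemize}
The first lemma describes a failure of (G3) by finitely many vectors.

\begin{lemma}[A segment that misses the interior]
\label{le:separation}
Let $C$ be convex, $x\in\cl C$ and $[x,y]\cap\inte C=\emptyset$. There are vectors $\nu,g$ with $|\nu|=1$ and $|g|\le1$ such that
\begin{equation}
\label{eq:separation}
\ip{\nu}{z-x}\le0\ \text{ for } z\in C,\qquad \ip{\nu}{y-x}\ge0,\qquad x+tg\in C\ \text{ for } t\in(0,1].
\end{equation}
\end{lemma}

\begin{proof}
If $\inte C\neq\emptyset$, separate it from $[x,y]$. Since $\inte C$ is dense in $\cl C$, we obtain a unit vector $\nu$ with $\ip{\nu}{z}\le\ip{\nu}{z'}$ for all $z\in\cl C$ and $z'\in[x,y]$. Taking $z'=x$ gives the first inequality. Taking $z=x$ and $z'=y$ gives the second. If $\inte C=\emptyset$, then $\cl C$ lies in a hyperplane, and we take a unit normal to it with $\ip{\nu}{y-x}\ge0$. Finally, let $g=\varepsilon(z-x)$, where $z$ is in the relative interior of $C$ and $\varepsilon\in(0,1]$ is small enough that $|g|\le1$. The line segment principle gives the last property.
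\end{proof}

\begin{lemma}[Geometry of reversal-free functions]
\label{le:geometry}
A reversal-free function satisfies (G1)--(G3).
\end{lemma}

\begin{proof}
If (G1) fails, some point has two opposite improving directions. Constant sequences then give a reversal.

Suppose that $u$ has no maximum on a closed segment $L$. Choose $z^k\in L$ such that $u(z^k)$ increases strictly to $\sup_L u$, which may be infinite. The points are distinct, so after passing to a subsequence they move strictly monotonically along $L$ to a limit $x$. As $u(x)<\sup_L u$, we may assume $u(z^1)>u(x)$. The direction from $x$ to $z^1$ improves $u$ at $x$. Its opposite points from $z^k$ to $z^{k+1}$ and so improves $u$ at every $z^k$. This is a reversal.

Finally, suppose that (G1) holds and (G3) fails for $C,x,y$. Put $v=y-x$ and take $\nu,g$ from Lemma~\ref{le:separation}. For $t\in(0,1]$, the point $x^t=x+tv+t^2\nu$ lies outside $C$ and $y^t=x+t^2g$ lies in $C$. Hence $u(y^t)>u(x^t)$. As $t\downarrow0$, we have $x^t\to x$ and $(y^t-x^t)/t\to-v$. Since $v/|v|$ improves $u$ at $x$, this is again a reversal.
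\end{proof}

Condition (G3) concerns one upper set at a time. The next lemma makes it uniform along a sequence of upper sets.

\begin{lemma}[A common ball]
\label{le:ball}
Let $u$ satisfy (G1)--(G3), let $u(y)>u(x)$, and let $C_k$ be upper sets with $\dist(x,C_k)\to0$. There are $z\in[x,y]$ and $\delta>0$ such that $B(z,\delta)\subseteq C_k$ for infinitely many $k$.
\end{lemma}

\begin{proof}
Upper sets are totally ordered, so we may pass to a subsequence that is monotone under inclusion.

Suppose that $C_k\subseteq C_{k+1}$ for all $k$. The union $C$ is an upper set with $x\in\cl C$, so (G3) gives $z\in[x,y]\cap\inte C$. Choose a $d$-dimensional simplex in $C$ that has $z$ in its interior. For large $k$, the set $C_k$ contains all its vertices, and by convexity the whole simplex.

Suppose instead that $C_k\supseteq C_{k+1}$ for all $k$. Then $\dist(x,C_k)$ is non-decreasing and tends to zero, so $x\in\cl C_k$ for every $k$. By (G2), there is a maximiser $y^*$ of $u$ on $[x,y]$, and $u(y^*)>u(x)$. By (G3), the segment $[x,y^*]$ meets $\inte C_k$. As $y^*$ is at least as good as any point of this segment, $y^*\in C_k$. Both endpoints thus lie in $\cl C_k$, and the line segment principle gives $(x,y^*)\subseteq C_k$. This holds for every $k$, so the upper set $C=\bigcap_kC_k$ has $x$ in its closure. Applying (G3) to $C$ gives a ball in $C$ with centre on $[x,y]$.
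\end{proof}

\subsection{Weight Maps}
For a differentiable concave function, the gradient gives weights on the objectives under which every improvement counts as a strict gain. We need a substitute that keeps this property when passing to limits.

\begin{definition}[Weight map]
A weight map for $u$ is a map $w:\R^d\to B(0,1)$, not necessarily continuous, such that
\begin{equation}
\label{eq:weight}
u(y)>u(x)\ \text{ and }\ x^k\to x\quad\Longrightarrow\quad\liminf_{k\to\infty}\ip{w(x^k)}{y-x}>0.
\end{equation}
\end{definition}

Normals to contour sets are a standard replacement for gradients in quasiconvex analysis \cite{ausselhadjisavvas,ausseldutta}. The difficulty here is to keep the inequality strict when $u$ has both jumps and plateaus. We handle it by mixing two normals, in a proportion that depends on the position within a plateau.

\begin{lemma}[Construction of a weight map]
\label{le:weights}
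A function that satisfies (G1)--(G3) has a weight map.
\end{lemma}

\begin{proof}
For $x\in\R^d$, consider the convex upper sets $E(x)=\{u>u(x)\}$ and $D(x)=\{u\ge u(x)\}$, and put
\[
\alpha(x)=\min\{1,\dist(x,E(x))\},\qquad \beta(x)=\min\{1,\dist(x,\R^d\setminus D(x))\}.
\]
We first choose a unit vector $e(x)$ with
\begin{equation}
\label{eq:e}
\ip{e(x)}{z-x}\ge\alpha(x)\quad\text{for all }z\in E(x).
\end{equation}
If $E(x)$ is empty, any unit vector will do. If it is non-empty and $\alpha(x)>0$, take the direction from $x$ to its nearest point in $\cl E(x)$. If $\alpha(x)=0$, use the support property at $x\notin E(x)$.

Next we choose a vector $f(x)$ with
\begin{equation}
\label{eq:f}
\ip{f(x)}{z-x}\ge-\beta(x)\quad\text{for all }z\in D(x).
\end{equation}
If $\beta(x)=1$, take $f(x)=0$. If $\beta(x)<1$, there is $b\notin\inte D(x)$ with $|b-x|=\beta(x)$, and we take the unit vector given by the support property of $D(x)$ at $b$. Now define
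\[
w(x)=\lambda(x)e(x)+(1-\lambda(x))f(x),\qquad \lambda(x)=\frac{2\beta(x)}{\alpha(x)+2\beta(x)},
\]
with $\lambda(x)=1$ when $\alpha(x)=\beta(x)=0$. Clearly $|w(x)|\le1$.

To verify \eqref{eq:weight}, let $u(y)>u(x)$ and $x^k\to x$, and put $v=y-x$. Write $\alpha_k=\alpha(x^k)$, and similarly $\beta_k,\lambda_k,e_k,f_k$. Pass to a subsequence that realises the lower limit in \eqref{eq:weight} and along which these five quantities converge, to $\bar\alpha,\bar\beta,\bar\lambda,\bar e,\bar f$ respectively. We must show that $\bar w=\bar\lambda\bar e+(1-\bar\lambda)\bar f$ satisfies $\ip{\bar w}{v}>0$.

\emph{If $\bar\alpha=0$, then $\ip{\bar e}{v}>0$.} In this case $\dist(x,E(x^k))\to0$. Lemma~\ref{le:ball} gives $z\in[x,y]$ and $\delta>0$ with $B(z,\delta)\subseteq E(x^k)$ for infinitely many $k$. For these $k$, applying \eqref{eq:e} to the point $z-\delta e_k$ gives $\ip{e_k}{z-x^k}\ge\delta$. Hence $\ip{\bar e}{z-x}\ge\delta$, and $z-x$ is a non-negative multiple of $v$.

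\emph{If $\bar\beta=0$, then $\ip{\bar f}{v}>0$.} In this case $|f_k|=1$ for large $k$. Since $x^k\in D(x^k)$, Lemma~\ref{le:ball} gives $z\in[x,y]$ and $\delta>0$ with $B(z,\delta)\subseteq D(x^k)$ for infinitely many $k$. Applying \eqref{eq:f} to $z-\delta f_k$ gives $\ip{f_k}{z-x^k}\ge\delta-\beta_k$ for infinitely many $k$, and we conclude as before.

These two claims settle three cases. If $\bar\alpha=\bar\beta=0$, both apply and the value of $\bar\lambda$ does not matter. If $\bar\alpha=0<\bar\beta$, then $\bar w=\bar e$. If $\bar\beta=0<\bar\alpha$, then $\bar w=\bar f$.

In the remaining case $\bar\alpha,\bar\beta>0$. For large $k$ we have $|x-x^k|<\min\{\alpha_k,\beta_k\}$, and so $x\in D(x^k)\setminus E(x^k)$. Thus $u(x^k)=u(x)<u(y)$, which means that $y$ belongs to both $E(x^k)$ and $D(x^k)$. By \eqref{eq:e} and \eqref{eq:f},
\[
\ip{w(x^k)}{y-x^k}\ge\lambda_k\alpha_k-(1-\lambda_k)\beta_k=\frac{\alpha_k\beta_k}{\alpha_k+2\beta_k}.
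\]
The right-hand side has a positive limit, so $\ip{\bar w}{v}>0$.
\end{proof}

\begin{theorem}
\label{th:equivalence}
For any function $u:\R^d\to\R$, the following are equivalent: (a) $u$ is reversal-free; (b) $u$ satisfies (G1)--(G3); (c) $u$ has a weight map.
\end{theorem}

\begin{proof}
By Lemmas~\ref{le:geometry} and~\ref{le:weights}, it remains to show that (c) implies (a). Let $w$ be a weight map and suppose that $x^k\to x$ and $v^k\to-v$ form a reversal. Applying \eqref{eq:weight} to a constant sequence gives $\ip{w(x^k)}{v^k}>0$ for each $k$. As $w$ is bounded, $\limsup_k\ip{w(x^k)}{v}\le0$. Since $v$ improves $u$ at $x$, this contradicts \eqref{eq:weight}.
\end{proof}

\begin{corollary}
\label{co:continuous}
A continuous function is reversal-free if and only if it is quasiconcave.
\end{corollary}

\begin{proof}
It suffices to show that continuity implies (G2) and (G3). The former follows from compactness. For the latter, let $C$ be an upper set, $x\in\cl C$ and $u(y)>u(x)$. Some $x'\in C$ near $x$ has $u(x')<u(y)$. The open set $\{u>u(x')\}$ lies in $C$ and contains $y$.
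\end{proof}

\section{Existence of Nash Equilibria Without Continuity}
\label{sec:existence}
We now show that reversal-free utility functions guarantee an equilibrium, and that any reversal can be turned into a small game that has none.

\subsection{Existence Guarantees For Reversal-Free Utility Functions}
A player with a reversal-free utility function need not have a best-response correspondence with closed graph (see Example~\ref{ex:discs}). We therefore apply the fixed point argument to strategies and weights together.

\begin{theorem}
\label{th:existence}
Every finite MONFG in which all players have reversal-free utility functions has a mixed strategy Nash equilibrium under SER. The same holds in every blended setting in which the SER players have reversal-free utility functions.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:equivalence}, each $u_i$ has a weight map $w_i$. Let $\Gamma_i\subseteq\R^d\times B(0,1)$ be the closure of its graph, and put
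\[
W_i(x)=\conv\{\omega:(x,\omega)\in\Gamma_i\}.
\]
These sets are non-empty and convex. The graph of $W_i$ is closed. Indeed, let $x^k\to x$ and $\omega^k\to\omega$ with $\omega^k\in W_i(x^k)$. By Carath\'eodory's theorem, $\omega^k$ is a convex combination of $d+1$ vectors $\omega^{k,j}$ with $(x^k,\omega^{k,j})\in\Gamma_i$. Along a subsequence, the vectors and the coefficients converge. Since $\Gamma_i$ is closed, $\omega\in W_i(x)$.

If $u_i(y)>u_i(x)$, then \eqref{eq:weight} gives $\ip{\omega}{y-x}>0$ whenever $(x,\omega)\in\Gamma_i$. Taking convex combinations, we get
\begin{equation}
\label{eq:strict}
u_i(y)>u_i(x)\ \text{ and }\ \omega\in W_i(x)\quad\Longrightarrow\quad\ip{\omega}{y-x}>0.
\end{equation}
On the compact convex set $S\times B(0,1)^n$, define
\[
\Phi(s,\omega_1,\dots,\omega_n)=\prod_{i=1}^n\argmax_{s_i'\in S_i}\ip{\omega_i}{\bm p_i(s_i',s_{-i})}\ \times\ \prod_{i=1}^nW_i(\bm p_i(s)).
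\]
Each $\bm p_i$ is continuous, and is affine in $s_i$. Hence $\Phi$ has a closed graph and non-empty convex values, and Kakutani's theorem gives a fixed point $(s,\omega_1,\dots,\omega_n)$. If some player $i$ had a profitable deviation $s_i'$ at $s$, then \eqref{eq:strict} would give $\ip{\omega_i}{\bm p_i(s_i',s_{-i})}>\ip{\omega_i}{\bm p_i(s)}$, contrary to the fixed point property. So $s$ is a Nash equilibrium.

In a blended setting, replace each ESR player by an SER player with payoff vectors $(u_i(\bm p_i(a)),0,\dots,0)$ whose utility is the first coordinate. This does not change the player's ranking of strategy profiles, and the new utility function is reversal-free by Corollary~\ref{co:continuous}.
\end{proof}

By Corollary~\ref{co:continuous}, the existence theorem of \cite{ropke} is the continuous case of Theorem~\ref{th:existence}. The equilibrium we obtain is also an equilibrium of an ordinary game, in which player $i$ weighs the objectives by $\omega_i$. The weights are determined together with the strategies, so that any deviation that raised the true utility would raise the weighted sum too.

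\subsection{Non-Existence For Utility Functions With a Reversal}
A reversal may involve a very irregular sequence of points, whereas expected payoffs in a finite game are polynomial. Conditions (G1)--(G3) and Lemma~\ref{le:separation} bridge this gap. The essential case is a failure of (G3), but we treat all three to keep the argument complete.

First observe that a responsive player can be made to maximise any scalar expected payoff $\phi:S\to\R$. Rescale $\phi$ by an increasing affine map so that it takes values in $[0,1]$, and give the player the payoff vector $(1-\phi)a+\phi b$, with $a,b$ as in the definition of responsiveness. The resulting utility is a strictly increasing function of $\phi$.

We use two such players to copy the strategy of player 1, in the manner of the arithmetic gadgets of Daskalakis et al.\ \cite{dgp}. Each player has two actions, and $q,t,r\in[0,1]$ denote the probabilities with which players 1, 2 and 3 choose their second action.

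\begin{lemma}[Copying a strategy]
\label{le:copy}
Let player 2 maximise $t(q/2-r)$ and player 3 maximise $r(t-q/2)$. If both play best responses, then $t=q/2$. If moreover $q>0$, then $r=q/2$.
\end{lemma}

\begin{proof}
If $t>q/2$, then $r=1>q/2$, which forces $t=0$, a contradiction. If $t<q/2$, then $r=0<q/2$, which forces $t=1$, also a contradiction. So $t=q/2$. If $q>0$, then $0<t<1$, so player 2 is indifferent and $r=q/2$.
\end{proof}

\begin{theorem}
\label{th:three}
Let $u_1$ have a reversal and let $u_2,u_3$ be responsive. There is a three-player MONFG with these utility functions and two actions per player that has no Nash equilibrium under SER.
\end{theorem}

\begin{proof}
Give players 2 and 3 the objectives of Lemma~\ref{le:copy}. By Theorem~\ref{th:equivalence}, $u=u_1$ violates one of (G1)--(G3). In each case we specify the expected payoff vector $X(q,t,r)$ of player 1, which will be affine in each variable separately.

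\emph{(G1) fails.} There are $m,v\in\R^d$ and $\kappa\in(0,1]$ with
\begin{equation}
\label{eq:dip}
u(m+v)>u(m)\quad\text{and}\quad u(m-\kappa v)>u(m).
\end{equation}
Put $X=m+2(q-2t)v$. In an equilibrium $t=q/2$, so player 1 receives $m$. If $q\le1/2$, deviating to $q+1/2$ gives $m+v$. If $q>1/2$, deviating to $q-\kappa/2$ gives $m-\kappa v$. Either deviation is profitable.

\emph{(G2) fails.} Let $u$ have no maximum on $[a,b]$ and put $X=(1-q)a+qb$. Player 1 never has a best response.

\emph{(G1) holds and (G3) fails.} Let $C,x,y$ witness the failure, take $\nu,g$ from Lemma~\ref{le:separation}, and put
\[
X(q,t,r)=(1-q)(x+tr\,g)+q(y+t\nu).
\]
Consider an equilibrium. If $q=0$, then $t=0$, so player 1 receives $x$ and can profitably deviate to $y$. If $q>0$, then $t=r=q/2$, and \eqref{eq:separation} gives
\[
\ip{\nu}{X-x}=(1-q)\frac{q^2}{4}\ip{\nu}{g}+q\ip{\nu}{y-x}+\frac{q^2}{2}\ \ge\ \frac{q^2}{4}>0.
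\]
Hence $X\notin C$. Deviating to the first action gives $x+(q^2/4)g\in C$, which is strictly better because $C$ is an upper set. So there is no equilibrium.
\end{proof}

Combining the two directions gives the characterisation.

\begin{theorem}
\label{th:characterisation}
For any function $u:\R^d\to\R$, the following are equivalent under SER.
\begin{enumerate}
\item[(a)] $u$ is reversal-free.
\item[(b)] Every finite MONFG in which player 1 has utility function $u$ and all other players have reversal-free utility functions has a Nash equilibrium.
\item[(c)] Every $2\times2\times2$ MONFG in which player 1 has utility function $u$ and the other players have linear utility functions has a Nash equilibrium.
\end{enumerate}
Moreover, let $\mathcal U$ be a class of functions $\R^d\to\R$ with at least one responsive member. Every finite MONFG with utility functions from $\mathcal U$ has a Nash equilibrium if and only if all members of $\mathcal U$ are reversal-free.
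\end{theorem}

\begin{proof}
Theorem~\ref{th:existence} shows that (a) implies (b), Corollary~\ref{co:continuous} that (b) implies (c), and Theorem~\ref{th:three} that (c) implies (a). The last statement follows from Theorems~\ref{th:existence} and~\ref{th:three}, with the responsive member used for both $u_2$ and $u_3$.
\end{proof}

Neither the responsive member nor the third player can be omitted from this theorem.

\begin{example}
\label{ex:three}
Let $u(0)=0$ and $u(x)=1$ for $x\ne0$. This function violates (G1), so it has a reversal.

Suppose that all players use $u$. Each $\bm p_i$ is polynomial, so it either vanishes on all of $S$ or has a closed, nowhere dense zero set in $S$. Some profile avoids all zero sets of the second kind, and it is an equilibrium.

Now suppose that player 1 uses $u$ against a single linear opponent. For each $a\in A_2$, consider the closed set of strategies in $S_1$ to which $a$ is a best response. These finitely many sets cover $S_1$, so for some $a$ the set has non-empty interior relative to $S_1$. The affine map $\bm p_1(\cdot,a)$ either vanishes on all of $S_1$ or is non-zero somewhere in that set. In both cases the set contains a best response to $a$, which gives an equilibrium.
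\end{example}

\subsection{Non-Existence in Two-Player Games}
For two common classes of utility functions, one opponent is enough.

\begin{theorem}
\label{th:two}
Let $u_1$ have a reversal and let $u_2$ be responsive. Suppose that $u_1$ is increasing, or that it is quasiconcave and upper semicontinuous. There is a $2\times2$ MONFG with these utility functions that has no Nash equilibrium under SER.
\end{theorem}

\begin{proof}
Write $u=u_1$ and $\mathbf 1=(1,\dots,1)$. We parametrise the mixed strategies of player 1 affinely by $q$ in a compact interval $I$, and those of player 2 by $t\in[0,1]$. It suffices to find a payoff vector $X(q,t)$ for player 1, affine in each variable, and a point $q^*\in I$ such that
\begin{enumerate}
\item[(i)] $q^*$ is not a best response to any $t$;
\item[(ii)] no $q<q^*$ is a best response to $t=0$;
\item[(iii)] no $q>q^*$ is a best response to $t=1$.
\end{enumerate}
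Indeed, let player 2 maximise $t(q-q^*)$. Then $q<q^*$ forces $t=0$ and $q>q^*$ forces $t=1$, so (i)--(iii) exclude every equilibrium.

If (G2) fails, we again give player 1 a payoff for which no best response exists. If (G1) fails, then $u$ is increasing by assumption. Take $m,v,\kappa$ as in \eqref{eq:dip} and $K>|v|$, and put
\[
I=[-\kappa,1],\qquad q^*=0,\qquad X(q,t)=m+q\bigl(v+K(1-2t)\mathbf 1\bigr).
\]
Utility is strictly increasing in $q$ at $t=0$ and strictly decreasing in $q$ at $t=1$, which gives (ii) and (iii). We have $u(X(1,t))\ge u(m+v)$ for $t\le1/2$, and $u(X(-\kappa,t))\ge u(m-\kappa v)$ for $t\ge1/2$. Since $X(0,t)=m$, this gives (i).

Now suppose that (G1) and (G2) hold, so that (G3) fails for some $C,x,y$. By shortening the segment, we may assume that $y$ maximises $u$ on $[x,y]$. Put $v=y-x$. There are two cases.

\emph{Some $q^*\in(0,1)$ has $u(x+q^*v)<u(y)$.} Take $\nu,g$ from Lemma~\ref{le:separation} and put
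\[
I=[0,1],\qquad X(q,t)=(1-q)(x+tq^*g)+q(y+t\nu).
\]
For $q\le q^*$, quasiconcavity gives $u(x+qv)<u(y)$, so $q$ is not a best response to $t=0$. For $t>0$ and $q\ge q^*$, we have $\ip{\nu}{X(q,t)-x}\ge t\bigl(q-(1-q)q^*\bigr)>0$. Thus $X(q,t)\notin C$ while $X(0,t)\in C$, so $q$ is not a best response to $t$. This gives (i)--(iii).

\emph{We have $u(x+qv)=u(y)$ for all $q\in(0,1]$.} Then $u$ is not upper semicontinuous at $x$, so it is increasing by assumption. Put
\[
I=[-1,1],\qquad q^*=0,\qquad X(q,t)=x+(q+t)v-qt\,\mathbf 1.
\]
At $t=0$, the strategy $q=1$ is strictly better than $q=0$. By quasiconcavity, no $q\le0$ is a best response. For $t>0$,
\[
u\bigl(X(-t/2,t)\bigr)=u\bigl(x+\tfrac t2v+\tfrac{t^2}{2}\mathbf 1\bigr)>u\bigl(x+\tfrac t2v\bigr)=u(x+tv)=u\bigl(X(0,t)\bigr).
\]
By quasiconcavity, no $q\ge0$ is a best response to $t$. Again (i)--(iii) hold.
\end{proof}

This also settles the question for a fixed group of players with increasing utility functions.

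\begin{corollary}
\label{co:profiles}
Fix $u_1,\dots,u_n$. Suppose that $n\ge2$ and all are increasing, or that $n\ge3$ and all are responsive. Every finite MONFG with these utility functions has a Nash equilibrium under SER if and only if each $u_i$ is reversal-free.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{th:existence}. For necessity, use Theorem~\ref{th:two} or Theorem~\ref{th:three} and give each remaining player a single action.
\end{proof}

\section{Discontinuous Utility Functions in MONFGs}
\label{sec:applications}
We next examine which discontinuities the guarantee permits. For upper semicontinuous functions, only the flat parts of the boundaries of upper sets need to be inspected.

\begin{corollary}
\label{co:usc}
An upper semicontinuous function is reversal-free if and only if it is quasiconcave and is constant on every closed segment contained in the boundary of one of its upper sets.
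\end{corollary}

\begin{proof}
Necessity follows from (G1) and (G3). For sufficiency, upper semicontinuity gives (G2). To check (G3), let $C$ be an upper set, $x\in\cl C$ and $u(y)>u(x)$. If $y\notin C$, then $C$ would lie in the closed set $\{u\ge u(y)\}$, which does not contain $x$. So $y\in C$ and $[x,y]\subseteq\cl C$. As $u$ is not constant on $[x,y]$, this segment does not lie in the boundary of $C$, and it therefore meets $\inte C$.
\end{proof}

Consider now a player whose first priority is to bring the expected payoff into a target set, as for the delivery company of Section~\ref{sec:introduction}.

\begin{corollary}
\label{co:target}
Let $T\subseteq\R^d$ be closed and convex, and let $h:\R^d\to(0,\infty)$ be continuous and quasiconcave. Put $u=h$ on $T$ and $u=0$ elsewhere. Then $u$ is reversal-free if and only if $h$ is constant on every segment in the boundary of $T$.
\end{corollary}

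\begin{proof}
The function $u$ is quasiconcave and upper semicontinuous, and $T=\{u>0\}$ is an upper set. Necessity thus follows from Corollary~\ref{co:usc}. For sufficiency we check (G3), which is trivial for $C=\R^d$. Any other upper set $C$ lies in $T$. If $x\in\cl C$ and $u(y)>u(x)$, then $x,y\in T$ and $h(y)>h(x)$. So $[x,y]$ meets $\inte T$, and $(x,y)\subseteq\inte T$ by the line segment principle. Choose $x'\in C$ near $x$ with $h(x')<h(y)$. The open set $(\inte T)\cap\{h>h(x')\}$ lies in $C$ and contains the points of $(x,y)$ near $y$.
\end{proof}

For instance, the boundary of the target $\{x\in\R^2:x_1>0,\ x_1x_2\ge1\}$ contains no segment. Players with targets of this kind always have an equilibrium, for any choice of the functions $h$ in Corollary~\ref{co:target}. We need not assume that the targets are attainable: in equilibrium, a player meets the target whenever the strategies of the others make this possible. By contrast, the half-plane target of Example~\ref{ex:halfplane} leads to a $2\times2$ game without an equilibrium.

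One might try to prove Theorem~\ref{th:existence} by replacing each utility function with a continuous one whose optimal choices are also optimal for the original, and then invoking \cite{ropke}. Our last example shows that such a replacement need not exist.

\begin{example}
\label{ex:discs}
On $\R^2$, let
\[
u(x)=\begin{cases}\max\{0,\,1-|x|^2/x_2\}&\text{if }x_2>0,\\ 1&\text{if }x=0,\\ 0&\text{otherwise.}\end{cases}
\]
For $0<c<1$, the set $\{u\ge c\}$ is the closed disc bounded by the circle $K_c=\{|x|^2=(1-c)x_2\}$, and $\{u\ge1\}=\{0\}$. All these circles pass through the origin. For $0\le c<1$, the set $\{u>c\}$ is an open disc together with the boundary point $0$. No upper set has a non-trivial segment in its boundary, so $u$ is reversal-free by Corollary~\ref{co:usc}.

We claim that there is no continuous $h:\R^2\to\R$ such that, on every closed segment, all maximisers of $h$ also maximise $u$. Suppose that there is. On the open disc $U=\{|x|^2<x_2\}$, the function $u$ is smooth with non-zero gradient, and its level curves are the sets $K_c\setminus\{0\}$. Each $x\in U$ is the unique maximiser of $u$ on the tangent line to its circle at $x$. Hence
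\begin{equation}
\label{eq:tangent}
h(x')<h(x)\quad\text{for every $x'\ne x$ on this tangent line.}
\end{equation}
Take $x,y\in K_c\setminus\{0\}$. The arc from $x$ to $y$ that avoids the origin is an integral curve of one of the two smooth unit vector fields on $U$ tangent to the circles. Follow this field from $x$ by Euler's method. Every step decreases $h$ by \eqref{eq:tangent}, and the endpoint tends to $y$ as the step size tends to zero. So $h(y)\le h(x)$, and by symmetry $h$ is constant on $K_c\setminus\{0\}$. By continuity this constant is $h(0)$, whatever the value of $c$. Then $h$ is constant on $U$, contradicting \eqref{eq:tangent}.

The same function shows that the equilibrium set in Theorem~\ref{th:existence} need not be closed. In a $2\times2$ game, give player 1 the utility function $u$ and the payoff vector $(1-q,-t)$, and give player 2 a constant payoff and a linear utility function. Every $q$ is a best response to $t>0$, but only $q=1$ is a best response to $t=0$. The equilibria are thus the profiles with $t>0$, together with $(q,t)=(1,0)$.
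\end{example}

\section{Related Work}
\label{sec:related}
Games with vectorial payoffs go back to Blackwell \cite{blackwell} and to Shapley \cite{shapley}, who related their equilibria to those of linearly weighted games. R\u{a}dulescu et al.\ \cite{radulescu} showed that equilibria can fail to exist under SER. The work closest to ours is that of R\"opke et al.\ \cite{ropke}, who proved existence for continuous quasiconcave utility functions and gave a counterexample with strictly convex ones. A later paper \cite{bridging} obtains existence for all continuous utility functions by allowing players to randomise over mixed strategies. That result enlarges the strategy space and retains continuity, while we keep ordinary mixed strategies.

In the theory of non-expected utility, Crawford \cite{crawford} showed that equilibria exist for continuous quasiconcave preferences over lotteries and that they can disappear when players dislike randomisation. Mavronicolas and Monien \cite{mavronicolas} study this failure, and its complexity, for risk valuations. Lexicographic preferences are also known to cause non-existence \cite{fishburn,burgin}. It is thus well established that a lack of either quasiconcavity or continuity can be harmful. Our contribution is to locate the exact dividing line among the discontinuous quasiconcave functions.

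A large literature gives sufficient conditions for an individual discontinuous game to have an equilibrium. It includes better-reply security \cite{reny1999} and its successors \cite{mmt,barelli,reny2016}, which apply to many games outside our model. In their basic forms these conditions force the equilibrium set to be closed, so by Example~\ref{ex:discs} our hypothesis does not imply them. Tian \cite{tian} gives a necessary and sufficient condition for a given game, in terms of chains of deviations in that game. Our question is which utility functions work for all payoff tables. By Theorem~\ref{th:characterisation}, any condition on individual utility functions that provides such a guarantee and admits the linear functions must imply ours.

Our fixed point step follows the normal cone approach to quasiconvex games \cite{ausseldutta}. In particular, Bueno et al.\ \cite{bueno} use convex hulls of unit normals to prove existence in ordinal games whose sets of strictly better strategies are open and convex and vary lower hemicontinuously. Openness fails in the game of Example~\ref{ex:discs}. The use of the distance to the strictly better set to handle plateaus is due to Aussel and Hadjisavvas \cite{ausselhadjisavvas}. Lemmas~\ref{le:ball} and~\ref{le:weights} add what is needed to obtain strict inequalities without any semicontinuity.

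\section{Conclusion and Future Work}
\label{sec:conclusion}
We showed that the guarantee of a Nash equilibrium under SER extends from continuous quasiconcave utility functions to all reversal-free ones. It extends no further as long as linear opponents are allowed, since every other function fails in a $2\times2\times2$ game. For a fixed group of at least two players with increasing utility functions, the same condition is necessary and sufficient for all their games to have an equilibrium.

Two questions remain open. First, Example~\ref{ex:three} shows that a larger class of functions guarantees an equilibrium against a single linear opponent, and we have identified that class only among the functions covered by Theorem~\ref{th:two}. Second, our results concern utility functions on all of $\R^d$ and guarantees over all payoff tables. If the payoffs are confined to a given set, such as the non-negative orthant, some reversals can no longer be exploited, and it would be useful to know the exact condition in that case.

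\end{document}
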